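\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{Learning with $k$ guesses and the $k$-th derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J27, 60K35, 26C10, 15A18, 91E40}
\keywords{memoryless learner, roots of derivatives, Bernoulli--Laplace
model, hyperbolicity cones, Mittag-Leffler function}

\begin{abstract}
Komarova and Rivin found that the spectrum of the memoryless learner is
given by the roots of the derivative of a certain polynomial. We ask what
the $k$-th derivative describes, and find that it governs a learner who
holds $k$ distinct guesses at once. The generator of this learner is
self-adjoint for an inner product which does not depend on its rates, and
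the extreme roots of the $k$-th derivative are exactly the best constants
comparing it with the generator with equal rates. This bounds every
eigenvalue of the inhomogeneous Bernoulli--Laplace model, for arbitrary
rates. We also show that the learning curves for different $k$ obey
inequalities of Maclaurin type, and that for random overlaps and
$1\ll k\ll n$ the learning curve converges to the reciprocal of a
Mittag-Leffler function.
\end{abstract}
\maketitle

This paper starts from a lemma of Komarova and Rivin \cite{kr,kr1} about
the \emph{memoryless learner}. In their model a teacher produces
independent words illustrating $R_1$, one of $n$ concepts
$R_1,\dots,R_n$. A word is consistent with $R_i$ with probability $a_i$,
the \emph{overlap}, and refutes it with probability $x_i=1-a_i$. Thus
$x_1=0$, and we assume that the other $x_i$ are positive. The student holds
one guess, which he trades for a random other one whenever it is refuted.
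The lemma says that the nontrivial eigenvalues of this Markov chain are, up
to an affine change of variable, the roots of $p'$, where
$$p(t)=(t-x_1)\cdots(t-x_n).$$
One is led to ask:
\begin{quote}
\emph{Is there a learner whose speed is governed by the $k$-th derivative
of $p$?}
\end{quote}

There is, and he is easy to describe. Let $1\le k\le n-1$ and put $r=n-k$.
The student holds a \emph{list} $S$ of $k$ distinct concepts, at first
uniformly random. He tests each word against just one member of the list,
picked at random, so he makes no more tests than before. If that member is
refuted, he trades it for one of the $r$ unlisted concepts, again picked at
random. The transition matrix is $T=I-A/(kr)$, where
\begin{equation}\label{defA}
(Af)(S)=\sum_{i\in S}\sum_{j\notin S}x_i\bigl(f(S)-f(S-i+j)\bigr).
\end{equation}
This formula defines a matrix $A=A_k(x)$ for every $x\in\mathbb{R}^n$. We
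let it act on the space $V$ of row vectors whose entries sum to zero, which
removes one trivial eigenvalue $0$. When $x=\one=(1,\dots,1)$ we get the
classical Bernoulli--Laplace model. Its eigenvalues on $V$ are the numbers
$d(n+1-d)$, $1\le d\le\min(k,r)$, the smallest being $n$ \cite{ds}.

\begin{theorem}\label{main}
There is an inner product on $V$, independent of $x$, for which all the
$A(x)$, $x\in\mathbb{R}^n$, are self-adjoint. Let
$\lambda_1(x)\le\lambda_2(x)\le\cdots$ be the eigenvalues of $A(x)$ on $V$,
and let $\mu_*$ and $\mu^*$ be the smallest and largest roots of $p^{(k)}$.
Then:
\begin{itemize}
\item the characteristic polynomial of $B=A(x)A(\one)^{-1}$ on $V$ is
divisible by $p^{(k)}$; its roots are real, the smallest is $\mu_*$, and
the largest is $\mu^*$;
\item if all $x_i\ge0$, then
$\mu_*\lambda_j(\one)\le\lambda_j(x)\le\mu^*\lambda_j(\one)$ for every $j$;
\item each $\lambda_j$ is nondecreasing in each $x_i$, and each sum
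$\lambda_1+\dots+\lambda_j$ is a concave function of $x$.
\end{itemize}
\end{theorem}

For $k=1$ we have $\dim V=n-1$ and $A(\one)=nI$ on $V$, so the first
statement is the lemma of Komarova and Rivin.

We return to the student. Once $R_1$ is on the list it stays there, and, as
in list identification \cite{cpt}, we count this as success; we do not
study how to single it out afterwards. For convenience the words arrive at
the times of a Poisson process of rate one. Let $P_k(t)$ be the probability
that $R_1$ is not on the list at time $t$, and for $0<\Delta<1$ let
$N_\Delta$ be the first $t$ with $P_k(t)\le\Delta$. We define the
normalized learning curve $\Psi_k$ by
\begin{equation}\label{defPsi}
P_k(t)=\frac rn\,\Psi_k\Bigl(\frac{t}{kr}\Bigr).
\end{equation}

\begin{theorem}\label{curve}
For any overlaps and any $t\ge0$:
\begin{itemize}
\item $\Psi_k(t)\le e^{-n\mu_*t}$, with equality if $a_2=\dots=a_n$; in
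particular $N_\Delta\le k|\log\Delta|/\mu_*$;
\item $\Psi_1(t)\ge\Psi_2(t)^{1/2}\ge\dots\ge\Psi_{n-1}(t)^{1/(n-1)}$;
\item $N_\Delta/(n-k)$ is a nonincreasing function of $k$.
\end{itemize}
\end{theorem}

For random overlaps we can find the whole curve. Let
$E_\alpha(u)=\sum_{j\ge0}u^j/\Gamma(\alpha j+1)$ be the Mittag-Leffler
function, so that $E_1(u)=e^u$.

\begin{theorem}\label{random}
Let $x_2,\dots,x_n$ be independent, with a common density on $(0,1]$
asymptotic to $cx^\beta$ at $0$, where $c>0$ and $\beta>-1$. Let
$k\to\infty$ and $k/n\to0$. Put $\alpha=\min(1,1+\beta)$, and
\begin{itemize}
\item $h=n\,\E(1/x_2)$ if $\beta>0$;
\item $h=c\,n\log(n/k)$ if $\beta=0$;
\item $h=k\left(\dfrac{c\pi n}{k\sin\pi\alpha}\right)^{1/\alpha}$ if
$\beta<0$.
\end{itemize}
Then, in probability,
$$\sup_{t\ge0}\left|P_k(th)-\frac{1}{E_\alpha(t^\alpha)}\right|\to0 .$$
Moreover, for each $\epsilon>0$, with probability tending to $1$,
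$$\kappa_\alpha-\epsilon\le\mu_*h/k\le1+\epsilon,$$
where $\kappa_\alpha=\alpha(1-\alpha)^{1/\alpha-1}$ for $\alpha<1$, and
$\kappa_1=1$.
\end{theorem}

So, for fixed $\Delta$, the bound $N_\Delta\le k|\log\Delta|/\mu_*$ is
asymptotically an equality when $\beta\ge0$, and has the right order when
$\beta<0$. For a single guess, the orders found in \cite{kr} are $n$,
$n\log n$ and $n^{1/\alpha}$.

The chain (\ref{defA}) is known as the \emph{inhomogeneous
Bernoulli--Laplace model}. Its spectral gap has been estimated when the
rates lie between two positive constants, and its entropy decay and
curvature when they are close to one another; see \cite[Section 5]{cdp},
the references there, and \cite{fm}. Theorem \ref{main} needs no such
hypothesis and covers the whole spectrum. For positive rates $A$ is also
conjugate to a pairing Hamiltonian of the kind treated by Bethe ansatz in
\cite{ilsz}, a fact we do not use.

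On the algebraic side the closest work is Br\"and\'en's theorem \cite{br}
that the cone $\{x:\mu_*\ge0\}$, the hyperbolicity cone of an elementary
symmetric polynomial, is defined by a linear matrix inequality. Sanyal
\cite{san} had treated $k=1$, and Kummer \cite{kum} developed the
construction equivariantly. Our Lemma \ref{squares} is Br\"and\'en's network
computation, rewritten as an inequality. The new point is that the
learner's generator is carried onto the Laplacian of such a network. As a
by-product, $A(x)$ itself represents this cone by matrices of size
$\binom nk-1$.

\section{Eigenvalues and higher derivatives}

In this section $x$ is an arbitrary real vector, $C$ is a subset of
$\{1,\dots,n\}$, and $c=|C|$.

\subsection{An inner product}
For a row vector $\nu$ put
$$\hat\nu(C)=\sum_{S:\,S\cap C=\emptyset}\nu(S).$$
Passing to such avoidance functions is a standard form of duality for
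particle systems \cite{lig}. Note that $\hat\nu(C)=0$ if $c>r$, that the
values of $\hat\nu$ on $r$-sets are the entries of $\nu$, and that
$\hat\nu(\emptyset)=0$ if $\nu\in V$.

\begin{lemma}\label{dual}
For $c\le r$,
\begin{align*}
\widehat{\nu A}(C)={}&c\sum_{i\notin C}x_i\bigl(\hat\nu(C)-\hat\nu(C+i)\bigr)\\
&+(r+1-c)\sum_{i\in C}x_i\bigl(\hat\nu(C)-\hat\nu(C-i)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
We may take $\nu$ to be the unit mass at a list $S$. The left side is then
$(Af)(S)$, where $f$ is the indicator of the lists disjoint from $C$. If
$S\cap C=\emptyset$, both sides equal $c\sum_{i\in S}x_i$. If
$S\cap C=\{i\}$, there are $r+1-c$ concepts outside $S\cup C$, and both
sides equal $-(r+1-c)x_i$. Otherwise both sides vanish.
\end{proof}

Define an inner product on $V$ by
\begin{equation}\label{inner}
\langle\nu,\xi\rangle=\sum_{1\le|C|\le r}(c-1)!\,(r-c)!\;\hat\nu(C)\hat\xi(C).
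\end{equation}
Let $w_c=c!\,(r-c)!$. The weight in (\ref{inner}) becomes $w_c$ when
multiplied by $c$, and $w_{c-1}$ when multiplied by $r+1-c$. We apply Lemma
\ref{dual} and collect the terms belonging to each pair $C$, $C+i$. Since
$\hat\xi$ vanishes on sets of size $0$ and $r+1$, the result is
\begin{multline}\label{form}
\langle\nu A(x),\xi\rangle\\
=\sum_{|C|\le r}w_c\sum_{i\notin C}
x_i\bigl(\hat\nu(C)-\hat\nu(C+i)\bigr)\bigl(\hat\xi(C)-\hat\xi(C+i)\bigr).
\end{multline}
Thus $A(x)$ is self-adjoint, and it is positive semidefinite when all
$x_i\ge0$. We now show that it remains so on a larger cone.

\subsection{Roots of the derivatives}
Let $e_j$ denote the $j$-th elementary symmetric polynomial. For
$y\in\mathbb{R}^n$ put
$$D(C)=e_{r-c}(y_j:j\notin C),\qquad D^+(C)=e_{r+1-c}(y_j:j\notin C).$$

\begin{lemma}[after Br\"and\'en \cite{br}]\label{squares}
If $D(C)>0$ whenever $c\le r$, then $A(y)$ is positive semidefinite on $V$.
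\end{lemma}

\begin{proof}
We use the identities
\begin{align*}
D(C)&=D^+(C+i)+y_iD(C+i)&&(c<r,\ i\notin C),\\
\sum_{i\notin C}y_iD^+(C+i)&=(r+1-c)D^+(C)&&(c\le r).
\end{align*}
Let $q(C)=D^+(C)/D(C)$. Fix $C$ with $c<r$ and $i\notin C$, and write
$u=\hat\nu(C)$, $v=\hat\nu(C+i)$, $q=q(C+i)$. Then $y_i+q=D(C)/D(C+i)>0$,
and
$$y_i(u-v)^2+qv^2=(y_i+q)\Bigl(v-\frac{y_iu}{y_i+q}\Bigr)^2
+\frac{y_iq}{y_i+q}\,u^2 .$$
Therefore
$$y_i(u-v)^2\ge\frac{y_iD^+(C+i)}{D(C)}\,u^2-q(C+i)\,v^2 .$$
For $c=r$ the same holds without the last term, because then $v=0$ and
$D^+(C+i)=D(C)=1$. Insert these bounds into (\ref{form}), with $x=y$ and
$\xi=\nu$. For $1\le c\le r$ the total coefficient of $\hat\nu(C)^2$ is
$$\bigl((r+1-c)w_c-c\,w_{c-1}\bigr)q(C)=0,$$
and $\hat\nu(\emptyset)=0$. Hence $\langle\nu A(y),\nu\rangle\ge0$.
\end{proof}

The hypothesis is supplied by a classical interlacing argument.

\begin{lemma}\label{interlace}
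If $t<\mu_*$ and $y=x-t\one$, then $D(C)>0$ whenever $c\le r$.
\end{lemma}

\begin{proof}
For $c=r$ we have $D(C)=1$. For $c<r$ we have
$D(C)=(-1)^{r-c}p_C^{(k)}(t)/k!$, where $p_C(t)=\prod_{j\notin C}(t-x_j)$,
so we need that $p_C^{(k)}$ has no root below $\mu_*$. Restoring the
missing factors one at a time, we see that it suffices to prove the
following. If $f$ is monic and real-rooted of degree greater than $k$, if
$s$ is the smallest root of $f^{(k)}$, and if $g(t)=(t-a)f(t)$ with $a$
real, then $g^{(k)}$ has a root in $(-\infty,s]$.

By continuity we may assume that $f$ has simple roots. Then $s$ lies
strictly between the two smallest roots of $f^{(k-1)}$. So
$g^{(k)}(s)=kf^{(k-1)}(s)$ has the sign opposite to that of $f^{(k-1)}$
near $-\infty$. But $g^{(k)}$ and $f^{(k-1)}$ have equal degrees and
positive leading coefficients, so they have the same sign near $-\infty$.
\end{proof}

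\begin{proof}[Proof of Theorem \ref{main}]
Self-adjointness is (\ref{form}). By the last two lemmas,
$A(x)-tA(\one)=A(x-t\one)$ is positive semidefinite for $t<\mu_*$. Letting
$t\to\mu_*$, and then applying the result to $-x$, we get
\begin{equation}\label{sandwich}
\mu_*A(\one)\preceq A(x)\preceq\mu^*A(\one).
\end{equation}
As $A(\one)$ is positive definite on $V$, the eigenvalues of $B$ are real
and lie in $[\mu_*,\mu^*]$.

Suppose that the $x_i$ are distinct, so that $p^{(k)}$ has simple roots.
Let $t$ be one of them, put $y=x-t\one$, and let
$\nu(S)=\prod_{j\notin S}y_j$. At most one $y_j$ is zero, so $\nu\ne0$. The
entries of $\nu$ sum to $e_r(y)=\pm p^{(k)}(t)/k!=0$, so $\nu\in V$. The
detailed balance relation $\nu(S)y_i=\nu(S-i+j)y_j$ gives $\nu A(y)=0$,
that is, $\nu B=t\nu$. Hence $p^{(k)}$ divides the characteristic
polynomial of $B$. By continuity this holds for all $x$, which proves the
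first statement.

If all $x_i\ge0$ then $\mu_*\ge0$, and the second statement follows from
(\ref{sandwich}) by the minimax principle. Increasing $x_i$ adds a positive
semidefinite operator to $A(x)$, so it cannot decrease $\lambda_j$.
Finally, $\lambda_1+\dots+\lambda_j$ is the minimum of
$\sum_{l\le j}\langle\nu_lA(x),\nu_l\rangle$ over orthonormal
$\nu_1,\dots,\nu_j$. Since the inner product does not depend on $x$, this
is a minimum of linear functions of $x$.
\end{proof}

We shall also need a lower bound for $\mu_*$. It comes from the barrier
method of Marcus, Spielman and Srivastava \cite{mss}; we include a proof.

\begin{lemma}\label{barrier}
If all $x_i\ge0$ and $u>0$, then
$$\mu_*\ge-u+k\Bigl(\sum_{i=1}^n\frac1{x_i+u}\Bigr)^{-1}.$$
\end{lemma}

\begin{proof}
Let $f$ have degree at least $2$ and real roots $\rho_1\le\rho_2\le\cdots$.
On $(-\infty,\rho_1)$ the function
$\phi_f(t)=-f(t)/f'(t)=(\sum_i1/(\rho_i-t))^{-1}$ is positive and smaller
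than $\rho_1-t$. It is concave, because the harmonic mean is. On the same
interval $\phi_{f'}>0$ and $1+\phi_f'=\phi_f/\phi_{f'}$. If $t<\rho_1$ and
$0<\delta\le\phi_f(t)$, then $t+\delta<\rho_1$, and concavity gives
$\delta\le\phi_f(t+\delta)-\delta\phi_f'(t+\delta)$. This says that
$\delta\le\phi_{f'}(t+\delta)$. Start from $f=p$, $t=-u$,
$\delta=\phi_p(-u)$, and repeat $k$ times to get $-u+k\delta<\mu_*$.
\end{proof}

\section{Statistics of the number of rejections}

Throughout this section the hypotheses of Theorem \ref{random} hold.

\subsection{The time scale}
Let $\psi(s)=\E\bigl(s/(s+x_2)\bigr)$. As $s\to0$,
$$\psi(s)\sim
\begin{cases}
s\,\E(1/x_2)&\beta>0,\\
c\,s\log(1/s)&\beta=0,\\
c\,s^\alpha\int_0^\infty\frac{u^{\alpha-1}}{1+u}\,du
=c\pi s^\alpha/\sin\pi\alpha&\beta<0.
\end{cases}$$
Define $z$ by $n\psi(z)=k$. Then $z\to0$, and $k/z\sim h$ in all three
cases. Put $y_i=x_i/z$. For each $\sigma>0$,
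\begin{equation}\label{lln}
\frac1k\sum_{i=2}^n\frac{\sigma}{\sigma+y_i}\to\sigma^\alpha
\end{equation}
in probability. Indeed, the sum has mean
$(n-1)\psi(\sigma z)\sim k\sigma^\alpha$, and its variance is at most its
mean, since its terms are independent and lie in $[0,1]$.

Every subsequence has a further subsequence along which (\ref{lln}) holds
almost surely for all rational $\sigma>0$, hence by monotonicity for all
$\sigma>0$. In proving convergence in probability we may therefore treat
the $y_i$ as fixed numbers, depending on $n$, which satisfy (\ref{lln}).

\subsection{A law of large numbers}\label{aux}
Consider a student who is never offered $R_1$. His list $S_s$ starts as a
uniform $k$-subset of $\{2,\dots,n\}$. Each $a\in S_s$ is rejected at rate
$y_a$, and is replaced by a uniform choice among the $r$ elements of
$\{2,\dots,n\}\setminus(S_s-a)$, one of which is $a$ itself. Let $J_s$ be
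the number of rejections up to time $s$.

\begin{theorem}\label{rejections}
For each $s>0$, the variable $W_s=\bigl(\frac r{r-1}\bigr)^{J_s}$ converges
in probability to $E_\alpha(s^\alpha)$.
\end{theorem}

\begin{proof}
Fix $\sigma>1$ and put
$$b_i=\frac1{\sigma+y_i},\qquad b=\sum_{i=2}^nb_i,\qquad
Y_s=b-\sum_{i\in S_s}b_i,\qquad Z_s=e^{-\sigma s}W_sY_s .$$
By (\ref{lln}), $b\sim k\sigma^{\alpha-1}$ and
$\sigma b-k\sim k(\sigma^\alpha-1)$. We take $n$ so large that $\sigma b>k$
and $r\ge2$. Our aim is to find the limit of
$\Lambda=\int_0^\infty e^{-\sigma s}W_s\,ds$.

When $a$ is replaced by $j$, the process $Z$ jumps by
\begin{equation}\label{jump}
e^{-\sigma s}W_{s-}\Bigl(b_a+\frac r{r-1}(\bar b-b_j)\Bigr),
\end{equation}
where $\bar b=(Y_{s-}+b_a)/r$ is the average of $b_j$ over the $r$ possible
choices. Since $y_ab_a=1-\sigma b_a$, we have
$\sum_{a\in S_s}y_ab_a-\sigma Y_s=k-\sigma b$, whatever the list is. Hence
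\begin{equation}\label{mart}
M_s=Z_s-Z_0+(\sigma b-k)\int_0^se^{-\sigma u}W_u\,du
\end{equation}
is a martingale. It is square integrable on finite intervals, because $J$
is dominated by a Poisson process. Taking expectations gives
$\E\Lambda\le b/(\sigma b-k)=O(1)$. As $W$ is nondecreasing,
$$e^{-\sigma s}W_s\le\sigma\int_s^\infty e^{-\sigma u}W_u\,du\le\sigma\Lambda .$$
In particular $Z_s\to0$ almost surely as $s\to\infty$.

We now show that $M$ is negligible. Let
$\gamma_s=(r-1)^{-1}\sum_{a\in S_s}y_a$ and
$K=\int_0^\infty e^{-\sigma s}W_s\gamma_s\,ds$. The compensator of $dW_s$
is $W_s\gamma_s\,ds$, so $\E K=\sigma\E\Lambda-1=O(1)$. Since
$b_j\le1/\sigma$, the mean square over $j$ of the bracket in (\ref{jump})
is at most $b_a^2+2b/(\sigma(r-1))$. Also $y_ab_a^2\le1/\sigma$. So the
predictable quadratic variation satisfies
$$\langle M\rangle_\infty\le\frac1\sigma\int_0^\infty
(e^{-\sigma s}W_s)^2(k+2b\gamma_s)\,ds\le\Lambda(k\Lambda+2bK),$$
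and $\langle M\rangle_\infty/k$ is bounded in probability. Lenglart's
inequality \cite[Lemma I.3.30]{js} states that
$\Prob(\sup_sM_s^2\ge u)\le v/u+\Prob(\langle M\rangle_\infty\ge v)$. With
$u=\epsilon k^2$ and $v=k^{3/2}$, it shows that $\sup_s|M_s|/k\to0$ in
probability.

Finally, $b-Z_0\ge0$ has mean $kb/(n-1)=o(k)$. Letting $s\to\infty$ in
(\ref{mart}), and then $n\to\infty$, we conclude that, in probability,
$$\Lambda\to\frac{\sigma^{\alpha-1}}{\sigma^\alpha-1}
=\sum_{j\ge0}\sigma^{-\alpha j-1}
=\int_0^\infty e^{-\sigma s}E_\alpha(s^\alpha)\,ds .$$
Passing to subsequences as before, we may assume that this holds almost
surely for all $\sigma>1$. For nondecreasing functions, convergence of the
Laplace transforms on a half-line implies convergence at the continuity
points of the limit \cite[XIII.1, Theorem 2a]{feller}. The theorem follows.
\end{proof}

\section{Learning with a list}

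From now on $x_1=0$ and $x_2,\dots,x_n>0$. We call a set of concepts
\emph{wrong} if it does not contain $1$. Let $F_k(S,t)$ be the probability
that the chain with generator $-A_k$, started from $S$, is at a wrong list
at time $t$. It is positive if $S$ is wrong, and zero otherwise. A uniform
list is wrong with probability $r/n$, so by (\ref{defPsi}), $\Psi_k(t)$ is
the average of $F_k(S,t)$ over the wrong lists.

\subsection{The learning curve}
A bound on eigenvalues usually controls a learning curve only up to a
prefactor. Here the inner product (\ref{inner}) removes the prefactor.

\begin{lemma}\label{mixture}
There are $\omega_j\ge0$ with $\sum_j\omega_j=1$ such that
$\Psi_k(t)=\sum_j\omega_je^{-\lambda_jt}$.
\end{lemma}

\begin{proof}
Let $\xi\in V$ be the uniform distribution on the wrong lists minus the
uniform distribution on the other lists. A list containing $1$ never
becomes wrong, so $\Psi_k(t)=\ell(\xi e^{-tA})$, where
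$\ell(\nu)=\hat\nu(\{1\})$. Both $\ell$ and the inner product are invariant
under permutations of $2,\dots,n$, and hence so is the vector representing
$\ell$. The only invariant vectors in $V$ are the multiples of $\xi$, and
$\ell(\xi)=1$. Therefore
$\Psi_k(t)=\langle\xi e^{-tA},\xi\rangle/\langle\xi,\xi\rangle$, and the
spectral theorem applies.
\end{proof}

Since $\lambda_1\ge n\mu_*$ by Theorem \ref{main}, we get
$\Psi_k(t)\le e^{-n\mu_*t}$, and hence
\begin{equation}\label{upper}
P_k(t)\le e^{-\mu_*t/k}.
\end{equation}
If $x_2=\dots=x_n$, then $\Psi_k(t)=e^{-kx_2t}$, while $p^{(k)}(t)$ is a
multiple of $(t-x_2)^{r-1}(nt-kx_2)$, so that $n\mu_*=kx_2$. This proves
the first statement of Theorem \ref{curve}.

\begin{proof}[Proof of Theorem \ref{random}]
In the chain with generator $-A$, we may say that each $a\in S$ is rejected
at rate $(r+1)x_a$ and replaced by a uniform choice among the $r+1$
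concepts outside $S-a$. If $S$ is wrong, this choice misses $1$ with
probability $r/(r+1)$, and it is then distributed as in Section \ref{aux}.
Consequently
$$\Psi_k\Bigl(\frac{s}{(r+1)z}\Bigr)
=\E\Bigl[\Bigl(\frac r{r+1}\Bigr)^{J_s}\Bigr]=\E\bigl[W_s^{-\eta}\bigr],
\qquad\eta=\frac{\log(1+1/r)}{-\log(1-1/r)}\to1 .$$
By Theorem \ref{rejections} and bounded convergence, this tends to
$1/E_\alpha(s^\alpha)$. The convergence is uniform in $s$, because the
functions are monotone and the limit decreases continuously from $1$ to
$0$. Since $r/n\to1$ and $h\sim k/z$, the first claim follows from
(\ref{defPsi}).

Together with (\ref{upper}) this gives
$\limsup\mu_*h/k\le t^{-1}\log E_\alpha(t^\alpha)$ for every $t>0$. The
right side tends to $1$ as $t\to\infty$, by the classical estimate
$E_\alpha(t^\alpha)\sim e^t/\alpha$. On the other hand, Lemma \ref{barrier}
with $u=\sigma z$ and (\ref{lln}) give
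$\liminf\mu_*/z\ge\sigma^{1-\alpha}-\sigma$. The supremum of this over
$\sigma>0$ is $\kappa_\alpha$.
\end{proof}

\subsection{A longer list}
It remains to compare lists of lengths $k$ and $k+1$, where $k\le n-2$. We
do this in two steps.
\begin{quote}
\textbf{Question 1.} How does a student starting from a given list compare
with students starting from its sublists?
\end{quote}
\begin{quote}
\textbf{Question 2.} Does the comparison survive averaging over the initial
list?
\end{quote}
We shall repeatedly use the following \emph{positivity principle}: if
$\dot v\ge Qv$ entrywise, the matrix $Q$ has nonnegative off-diagonal
entries, and $v(0)\ge0$, then $v(t)\ge0$ for all $t\ge0$. It holds because
$e^{tQ}$ has nonnegative entries. We drop $t$ from the notation, and write
$F=F_k$ and $x(L)=\sum_{a\in L}x_a$.

We first show that it is worse to start with a guess which is harder to
refute.

\begin{lemma}\label{order}
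Let $|L|=k-1$, and let $i,l\notin L$ be distinct, with $L+i+l$ wrong. If
$x_l\le x_i$, then $F(L+l)\ge F(L+i)$.
\end{lemma}

\begin{proof}
Let $\theta=1/(r+1)$. For every $(k-1)$-set $L$ and every $i\notin L$ put
$$g(L)=\theta\sum_{j\notin L}F(L+j),\qquad u(L,i)=F(L+i)-g(L).$$
The equation $\dot F=-AF$ reads
\begin{equation}\label{back}
\theta\dot F(L+i)=-x_iu(L,i)-x(L)F(L+i)+\sum_{a\in L}x_a\,g(L-a+i).
\end{equation}
For $a\in L$ and $L'=L-a$, expanding the first term on the left gives
$$g(L'+i)-\theta\sum_{j\notin L}g(L'+j)
=\theta\Bigl(u(L'+i,a)+\sum_{j\notin L+i}u(L'+j,i)\Bigr).$$
So, subtracting from (\ref{back}) its average over $i\notin L$, we obtain
\begin{align*}
\theta\dot u(L,i)={}&-\bigl(x_i+x(L)\bigr)u(L,i)
+\theta\sum_{j\notin L}x_ju(L,j)\\
&+\theta\sum_{a\in L}x_a\Bigl(u(L-a+i,a)+\sum_{j\notin L+i}u(L-a+j,i)\Bigr).
\end{align*}
The terms with $j=1$ vanish, because $x_1=0$ and $F$ is zero on lists
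containing $1$. Thus the $u(L,i)$ with $L+i$ wrong satisfy a closed system
with nonnegative off-diagonal coefficients. They all start at $\theta$, so
they stay nonnegative.

Now fix $i,l\ne1$ with $x_l\le x_i$. For $L$ avoiding $i$ and $l$, put
$v(L)=F(L+l)-F(L+i)$, which is zero if $1\in L$. Since
$u(L,l)=u(L,i)+v(L)$, equation (\ref{back}) gives
\begin{align*}
\theta\dot v(L)={}&(x_i-x_l)u(L,i)-\bigl(x_l+x(L)\bigr)v(L)\\
&+\theta\sum_{a\in L}x_a\sum_{j\notin L-a+i+l}v(L-a+j).
\end{align*}
The first term is nonnegative and $v$ starts at $0$, so $v\ge0$.
\end{proof}

The next lemma answers Question 1.

\begin{lemma}\label{product}
For every list $U$ of length $k+1$,
$$F_{k+1}(U)\le G(U):=\prod_{l\in U}F(U-l)^{1/k}.$$
\end{lemma}

\begin{proof}
The two sides agree at $t=0$, and both vanish if $1\in U$. By the
positivity principle it suffices to show that $\dot G+A_{k+1}G\ge0$ at each
wrong list $U$. Write $f_l=F(U-l)$. For $i\in U$ and $j\notin U$, the
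factor $f_i^{1/k}$ occurs in both $G(U)$ and $G(U-i+j)$. By the inequality
of arithmetic and geometric means,
$$\frac{G(U-i+j)}{G(U)}
=\prod_{l\in U-i}\Bigl(\frac{F(U-l-i+j)}{f_l}\Bigr)^{1/k}
\le\frac1k\sum_{l\in U-i}\frac{F(U-l-i+j)}{f_l}.$$
Hence
$$\frac{(A_{k+1}G)(U)}{G(U)}\ge\frac1k\sum_{l\in U}\sum_{i\in U-l}
\sum_{j\notin U}x_i\Bigl(1-\frac{F(U-l-i+j)}{f_l}\Bigr).$$
Since $\dot F=-A_kF$, the quantity $-\dot G(U)/G(U)$ equals the right side
with the terms $j=l$ added. Therefore
\begin{align*}
\frac{(\dot G+A_{k+1}G)(U)}{G(U)}
&\ge\frac1k\sum_{l\in U}\sum_{i\in U-l}x_i\Bigl(\frac{f_i}{f_l}-1\Bigr)\\
&=\frac1k\sum_{\{i,l\}\subset U}\frac{(f_i-f_l)(x_if_i-x_lf_l)}{f_if_l}.
\end{align*}
If $x_i\ge x_l$, then $f_i\ge f_l$ by Lemma \ref{order} with $L=U-i-l$. So
every term is nonnegative.
\end{proof}

Question 2 is answered by the dual form of a known entropy inequality, the
case of the uniform matroid in \cite{cgm}. We give the short proof.

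\begin{lemma}\label{average}
Let $F$ be a positive function on the $k$-subsets of an $m$-set, $m>k$, and
define $G$ on $(k+1)$-subsets as in Lemma \ref{product}. Then their
averages satisfy $\overline G\le\overline F^{\,(k+1)/k}$.
\end{lemma}

\begin{proof}
Choose $U$ with probability proportional to $G(U)$, and put its elements
$X_1,\dots,X_{k+1}$ in uniformly random order. Let $d_j$ be the relative
entropy of $\{X_1,\dots,X_j\}$ with respect to a uniform $j$-set. Then
$d_0=0$ and
$$d_j-d_{j-1}=\log(m-j+1)-H(X_j\mid X_1,\dots,X_{j-1}),$$
where $H$ is Shannon entropy. Condition on $X_1,\dots,X_{j-1}$, with
$j\le k$. Then $X_j$ and $X_{j+1}$ are distinct, and have a common law $q$
on $m-j+1$ points. By Jensen's inequality,
$$H(X_j,X_{j+1})-2H(X_j)\le\log\sum_{a\ne a'}q_aq_{a'}
\le\log\frac{m-j}{m-j+1}.$$
Averaging over the conditioning shows that the sequence $d_j$ is convex, so
$d_{k+1}\ge\frac{k+1}kd_k$. Thus
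\begin{align*}
\log\overline G&=\E\log G(U)-d_{k+1}\\
&\le\frac{k+1}k\bigl(\E\log F(\{X_1,\dots,X_k\})-d_k\bigr)
\le\frac{k+1}k\log\overline F,
\end{align*}
the last step being Jensen's inequality again.
\end{proof}

Applied to the $m=n-1$ wrong concepts, the last two lemmas give
$\Psi_{k+1}(t)\le\Psi_k(t)^{(k+1)/k}$, which is the second statement of
Theorem \ref{curve}. By Lemma \ref{mixture} and Jensen's inequality,
$\Psi_k(t)^{(k+1)/k}\le\Psi_k\bigl((k+1)t/k\bigr)$. Hence, still with
$r=n-k$,
\begin{align*}
P_{k+1}(t)&=\frac{r-1}n\,\Psi_{k+1}\Bigl(\frac t{(k+1)(r-1)}\Bigr)\\
&\le\frac rn\,\Psi_k\Bigl(\frac t{k(r-1)}\Bigr)=P_k\Bigl(\frac{rt}{r-1}\Bigr).
\end{align*}
So one more place on the list multiplies $N_\Delta$ by at most
$(n-k-1)/(n-k)$, whatever the overlaps and the confidence level. This
completes the proof of Theorem \ref{curve}.

\begin{thebibliography}{ILSZ09}

\bibitem[Br14]{br}
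P.~Br\"and\'en, \emph{Hyperbolicity cones of elementary symmetric
polynomials are spectrahedral}, Optim. Lett. \textbf{8} (2014);
arXiv:1204.2997.

\bibitem[CDP09]{cdp}
P.~Caputo, P.~Dai Pra and G.~Posta, \emph{Convex entropy decay via the
Bochner--Bakry--Emery approach}, Ann. Inst. Henri Poincar\'e Probab. Stat.
\textbf{45} (2009); arXiv:0712.2578.

\bibitem[CPT25]{cpt}
M.~Charikar, C.~Pabbaraju and A.~Tewari, \emph{A characterization of list
language identification in the limit}, preprint, 2025.

\bibitem[CGM21]{cgm}
M.~Cryan, H.~Guo and G.~Mousa, \emph{Modified log-Sobolev inequalities for
strongly log-concave distributions}, Ann. Probab. \textbf{49} (2021).

\bibitem[DS87]{ds}
P.~Diaconis and M.~Shahshahani, \emph{Time to reach stationarity in the
Bernoulli--Laplace diffusion model}, SIAM J. Math. Anal. \textbf{18}
(1987).

\bibitem[FM16]{fm}
M.~Fathi and J.~Maas, \emph{Entropic Ricci curvature bounds for discrete
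interacting systems}, Ann. Appl. Probab. \textbf{26} (2016).

\bibitem[Fe71]{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd ed., Wiley, 1971.

\bibitem[ILSZ09]{ilsz}
M.~Iba\~nez, J.~Links, G.~Sierra and S.-Y.~Zhao, \emph{Exactly solvable
pairing model for superconductors with $p_x+ip_y$-wave symmetry}, Phys.
Rev. B \textbf{79} (2009).

\bibitem[JS03]{js}
J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic
Processes}, 2nd ed., Springer, 2003.

\bibitem[KR01a]{kr}
N.~L.~Komarova and I.~Rivin, \emph{Mathematics of learning},
arXiv:math/0105235.

\bibitem[KR01b]{kr1}
N.~L.~Komarova and I.~Rivin, \emph{Harmonic mean, random polynomials and
stochastic matrices}, arXiv:math/0105236.

\bibitem[Ku21]{kum}
M.~Kummer, \emph{Spectral linear matrix inequalities}, Adv. Math.
\textbf{384} (2021); arXiv:2008.13452.

\bibitem[Li85]{lig}
T.~M.~Liggett, \emph{Interacting Particle Systems}, Springer, 1985.

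\bibitem[MSS22]{mss}
A.~W.~Marcus, D.~A.~Spielman and N.~Srivastava, \emph{Finite free
convolutions of polynomials}, Probab. Theory Related Fields \textbf{182}
(2022).

\bibitem[Sa13]{san}
R.~Sanyal, \emph{On the derivative cones of polyhedral cones}, Adv. Geom.
\textbf{13} (2013), 315--321.

\end{thebibliography}

\end{document}
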